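\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][]{\par\medskip\noindent{\it Proof#1: }}{\hfill{\footnotesize$\blacksquare$}\par\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cU}{\mathcal U}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf On the global synchronization of output-coupled semi-passive systems over directed graphs: when a spanning tree is not enough}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study output-coupled systems that are strictly semi-passive, with radially unbounded dissipation, and whose zero dynamics satisfy Demidovich's convergence condition. Over a strongly connected graph, identical systems of this class are known to synchronize globally when the coupling gain $\gamma$ is large. We prove that no other graph has this property. For every graph that has a spanning tree but is not strongly connected, we construct a cubic system of the class, with three outputs, such that for every large $\gamma$ the output errors have recurrent peaks of order $\sqrt\gamma$ on an open set of solutions.

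We also give a sharp growth condition on the zero dynamics under which a spanning tree does suffice; for quadratic storage functions it admits every exponent below three. For heterogeneous networks it yields a gain-independent ultimate bound and asymptotic output errors of order $1/\gamma$. If, moreover, the dissipation dominates the storage, one ultimate bound serves for all graphs and weights on the given nodes. A suitable nonlinear diffusive coupling gives the spanning-tree results without any growth restriction.
\end{abstract}

\begin{thm}\label{thm:main}
Let $G$ be a directed graph on $N$ nodes that contains a spanning tree. Let $a_{ij}\ge0$ be the weight of the link from node $j$ to node $i$, with $a_{ii}=0$. Over $G$, consider systems
\begin{equation}\label{sys}
\dot y_i=f_i(x_i)+u_i,\qquad \dot z_i=q_i(y_i,z_i),\qquad x_i=(y_i,z_i)\in\R^m\times\R^{n_i},
\end{equation}
of any dimensions, with $f_i,q_i\in C^1$, coupled by
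\begin{equation}\label{lin}
u_i=-\gamma\sum_{j}a_{ij}(y_i-y_j),\qquad \gamma>0 .
\end{equation}
Call a system \eqref{sys} \emph{admissible} if it has the following two properties.
\begin{itemize}
\item[{\rm(A1)}] Strict semi-passivity: there are radially unbounded functions $W_i\ge 0$, of class $C^1$, and $H_i$, continuous, such that\footnote{Every $C^1$ storage function of \eqref{sys} has this form, because the inequality is required for all $u_i$. With $H_i$ radially unbounded, the property is called strong strict semi-passivity in \cite{CDB}.}
\[
V_i:=\tfrac12|y_i|^2+W_i(z_i)\quad\text{satisfies}\quad \dot V_i\le y_i^\top u_i-H_i(x_i).
\]
\item[{\rm(A2)}] Convergent zero dynamics: there are $P_i=P_i^\top\succ0$ and $\lambda>0$ such that
$P_i\,\partial_zq_i+(\partial_zq_i)^\top P_i\preceq-2\lambda P_i$ everywhere.
\end{itemize}
Then the following statements are equivalent.
\begin{itemize}
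\item[{\rm(i)}] $G$ is strongly connected.
\item[{\rm(ii)}] Every network of admissible systems over $G$ has the property
\begin{itemize}
\item[{\rm(B)}] for each $\gamma_0>0$ there is $R$, and then for each $R_0$ there is $T$, such that $\gamma\ge\gamma_0$ and $|x(0)|\le R_0$ imply $|x(t)|\le R$ for all $t\ge T$.
\end{itemize}
\item[{\rm(iii)}] Every network of identical admissible systems over $G$ has the property
\begin{itemize}
\item[{\rm(S)}] for all sufficiently large $\gamma$, every solution is bounded and satisfies $x_i(t)-x_j(t)\to0$ for all $i,j$.
\end{itemize}
\item[{\rm(iv)}] Statement {\rm(iii)} holds for polynomial systems of degree three with $m=n_i=3$ and a quadratic storage function.
\end{itemize}
\end{thm}

\begin{remark}\rm
The sufficiency of (i) is essentially classical. It goes back to Pogromsky and Nijmeijer \cite{PN} for symmetric couplings; see \cite{SN} for strongly connected directed graphs and \cite{PL17} for heterogeneous networks. The argument first confines the solutions to a ball that does not depend on $\gamma$, and then chooses $\gamma$ to dominate the nonlinearities in that ball.

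Lazri, Panteley and Lor\'ia \cite{LPL} extended the boundedness statement to graphs with a spanning tree. Property (B) was obtained for such graphs in \cite{LMPL}, and ultimate boundedness is the starting point of the analysis of dynamic consensus in \cite{MPL}. In these three works the whole state is coupled, so there is no variable $z_i$. With partial coupling, the nonlinear results of \cite{LS} are semi-global and concern undirected graphs, while \cite{GJSLT} treats directed chains of a particular model.

It is pointed out in \cite{PM} that a spanning tree does not guarantee output synchronization of \emph{heterogeneous} agents with passivity-type properties. In Theorem \ref{thm:main} the failure occurs for identical systems that meet all the hypotheses of the classical theorem. It occurs already for a master and one slave. Adding a link back to the master, of any fixed positive weight, restores (S).
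\end{remark}

\begin{proof}[ of Theorem \ref{thm:main}]
We use two more precise statements, which are proved below. The first covers strongly connected graphs and gives a condition under which a spanning tree is enough. It also allows for nonlinear couplings.

\begin{thm}\label{thm:pos}
Let $G$ contain a spanning tree, and let admissible systems \eqref{sys} be coupled by
\begin{equation}\label{nonlin}
u_i=-\gamma\sum_ja_{ij}\big(\phi(y_i)-\phi(y_j)\big),
\end{equation}
where $\phi\in C^1(\R)$ satisfies $\phi'\ge1$ and acts on each component $y^{(\ell)}$ of $y$. Define
\[
g(y):=\sum_{\ell=1}^m\int_0^{y^{(\ell)}}r\phi'(r)\,dr\ \ge\ \tfrac12|y|^2 ,
\]
so that $g(y)=\frac12|y|^2$ for the coupling \eqref{lin}. Assume either that $G$ is strongly connected, or that there are $c,\vartheta\ge0$ such that, for all $i$,
\begin{equation}\label{growth}
|q_i(y,0)|\le c\,(1+g(y))(1+|y|)^{2\vartheta},\qquad W_i(z)^\vartheta=o(|z|)\ \text{ as }|z|\to\infty .
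\end{equation}
Then {\rm(B)} holds. Moreover, for each $\gamma_0>0$ there is $C$ such that every solution with $\gamma\ge\gamma_0$ satisfies
\begin{equation}\label{prac}
\limsup_{t\to\infty}\max_{i,j}|y_i(t)-y_j(t)|\le C/\gamma .
\end{equation}
If the systems are identical, {\rm(S)} holds.
\end{thm}

The second statement shows that $o(|z|)$ in \eqref{growth} cannot be relaxed to $O(|z|)$, for any $\vartheta>0$ and on any graph that is not strongly connected. This is so even if the dissipation dominates the storage, that is,
\begin{equation}\label{expo}
H_i\ge c_1V_i-c_2\qquad\text{for some } c_1,c_2>0 .
\end{equation}

\begin{thm}\label{thm:neg}
Let $G$ contain a spanning tree and not be strongly connected, and let $\vartheta>0$. There are a constant $c>0$ and an admissible system with $m=n_i=3$, satisfying \eqref{expo} and
\[
|q(y,0)|\le|y|^{2+2\vartheta},\qquad W(z)^\vartheta=O(|z|)\ \text{ as }|z|\to\infty,
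\]
with the following property. For every sufficiently large $\gamma$, the network \eqref{sys}--\eqref{lin} of $N$ copies of this system has a nonempty open set of initial conditions for which
\begin{equation}\label{fail}
\inf_{t\ge0}\max_{i,j}|z_i(t)-z_j(t)|\ge c\,\gamma^{\vartheta},\qquad
\limsup_{t\to\infty}\max_{i,j}|y_i(t)-y_j(t)|\ge c\sqrt\gamma .
\end{equation}
For $\vartheta=1/2$ the system is polynomial of degree three and its storage function is quadratic. For each $\vartheta$, one and the same system serves for all such graphs that are acyclic.
\end{thm}

Theorem \ref{thm:pos} with $\phi(r)=r$ shows that (i) implies (ii) and (iii), and (iv) is a special case of (iii). If (i) fails, Theorem \ref{thm:neg} with $\vartheta=1/2$ contradicts both (ii) and (iv).
\end{proof}

\begin{remark}\rm
Consider the linear coupling, and let $|q_i(y,0)|=O(|y|^p)$ as $|y|\to\infty$. If $p\le2$, then \eqref{growth} holds with $\vartheta=0$, whatever the storage function. This covers the zero dynamics of the FitzHugh--Nagumo and Hindmarsh--Rose neurons \cite{STN}. If $W_i=O(|z|^r)$ with $r>0$, then \eqref{growth} holds for
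\[
p<2+2/r,
\]
and Theorem \ref{thm:neg} provides a counterexample at $p=2+2/r$. For quadratic storage functions the critical exponent is therefore three. The counterexample has three outputs; we do not address sharpness for $m\le2$.

On the other hand, \emph{any} admissible systems satisfy \eqref{growth} with $\vartheta=0$ for a suitable $\phi$. It suffices to take
\[
\phi'(r)=1+\max_i\ \max_{|y|_\infty\le|r|+1}|q_i(y,0)|,
\]
since then $g(y)\ge|q_i(y,0)|$ whenever $|y|_\infty\ge2$. This $\phi$ does not depend on the graph, and it yields the conclusions of Theorem \ref{thm:pos} on every graph with a spanning tree.
\end{remark}

The radius $R$ in Theorem \ref{thm:pos} depends on the weights. Under \eqref{expo} this dependence disappears, which is useful when the links have gains of very different orders.

\begin{thm}\label{thm:weights}
Let $N$ admissible systems satisfy \eqref{expo}, and \eqref{growth} with $g(y)=\frac12|y|^2$. There is $R$ such that every solution of \eqref{sys}--\eqref{lin} satisfies
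\[
\limsup_{t\to\infty}\max_iV_i(x_i(t))\le R,
\]
for all $\gamma>0$ and all weights $a_{ij}\ge0$, with no connectivity assumption. If the systems are drawn from a fixed finite list, and $W_i=O(|z|^r)$ with $r\vartheta<1$, one may take $R=CN^{3/(1-r\vartheta)}$, where $C$ depends only on the list.
\end{thm}

\begin{proof}[ of Theorem \ref{thm:pos}]
We use the cascade decomposition of \cite{LPL,LMPL}. Let $\cR$ be the set of roots of $G$, and let $\cF$ be the set of the remaining nodes, the followers. With the roots listed first, the Laplacian is
\[
L=\begin{bmatrix}L_\cR&0\\ *&M\end{bmatrix}.
\]
Here $L_\cR$ is the Laplacian of a strongly connected graph and $M$ is a nonsingular $M$-matrix, so $M^{-1}$ has nonnegative entries. Let $(\mu_i)_{i\in\cR}$ be the left null vector of $L_\cR$ with sum one, and let $(\mu_i)_{i\in\cF}:=M^{-\top}\one$. All the $\mu_i$ are positive.

For real $a,b$ we have $a(\phi(b)-\phi(a))\le\int_a^br\phi'(r)\,dr$. Hence (A1) gives
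\begin{equation}\label{basic}
\dot V_i\le-\gamma\sum_jL_{ij}\,g(y_j)-H_i(x_i).
\end{equation}
Summing over the roots, we obtain
\[
\frac d{dt}\sum_{i\in\cR}\mu_iV_i\le-\sum_{i\in\cR}\mu_iH_i .
\]
Both sums are radially unbounded and independent of $\gamma$. So the roots satisfy (B), and they stay bounded uniformly in $\gamma$ and over bounded sets of initial conditions. This proves (B) if $G$ is strongly connected.

For the followers, define
\[
\cV:=1+\sum_{i\in\cF}\mu_iV_i,\qquad Y:=\sum_{i\in\cF}g(y_i).
\]
From \eqref{basic},
\begin{equation}\label{foll}
\dot\cV\le-\gamma Y+\gamma\sum_{i\in\cF,\,j\in\cR}\mu_ia_{ij}\,g(y_j)-\sum_{i\in\cF}\mu_iH_i .
\end{equation}

\begin{remark}\label{rem:bdd}\rm
Without any growth condition, \eqref{foll} shows that all solutions are bounded for each fixed $\gamma$. So the statement of \cite{LPL} extends to admissible systems, and only the uniformity in $\gamma$ is at stake. Under \eqref{expo}, inequality \eqref{foll} gives $\limsup\cV=O(\gamma)$ for large $\gamma$. Thus the order $\sqrt\gamma$ in \eqref{fail} is the largest possible.
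\end{remark}

Let $\gamma\ge\gamma_0$, and suppose that the roots stay in a ball of radius $\rho$ for $t\ge t_0$. Then, for some $b=b(\rho,\gamma_0)\ge0$,
\begin{equation}\label{foll2}
\dot\cV\le-\gamma(Y-b).
\end{equation}
Let $U_i:=(1+z_i^\top P_iz_i)^{1/2}$, and take $\lambda$ common to all the systems. By (A2),
\[
z^\top P_i\big(q_i(y,z)-q_i(y,0)\big)\le-\lambda z^\top P_iz .
\]
Together with \eqref{growth}, this gives
\begin{equation}\label{U}
\dot U_i\le-\lambda U_i+C\,(1+g(y_i))(1+V_i)^\vartheta .
\end{equation}
Hence $\cU:=\sum_{i\in\cF}U_i$ satisfies $\dot\cU\le-\lambda\cU+A(1+Y)\cV^\vartheta$ for some constant $A$.

We now rescale the storage function, as is done for cascades in \cite{ST,PL01}, and divide it by the gain:
\[
\Psi_\gamma:=\cU+\frac{A+1}{\gamma(1+\vartheta)}\,\cV^{1+\vartheta}.
\]
With $b':=A+(A+1)b$, inequality \eqref{foll2} yields
\[
\dot\Psi_\gamma\le-\lambda\cU-\cV^\vartheta(Y-b').
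\]
The right-hand side does not contain $\gamma$. It is at most $-\lambda$ where $Y\ge b'$. Where $Y<b'$ the outputs are bounded, so $\cV^\vartheta=o(\cU)$ as $\cU\to\infty$, by \eqref{growth}. Therefore $\dot\Psi_\gamma\le-\lambda$ outside a compact set $\mathcal K$ that depends on $\rho$ and $\gamma_0$, but not on $\gamma$. Since $\cU\le\Psi_\gamma\le\Psi_{\gamma_0}$,
\begin{equation}\label{Ubound}
\cU(t)\le\max\Big\{\Psi_{\gamma_0}(x(t_0))-\lambda(t-t_0),\ \max_{\mathcal K}\Psi_{\gamma_0}\Big\}.
\end{equation}

On any interval on which $\cU\le u$, we have $\cV\le C_u+(\max_i\mu_i)Y$ for a constant $C_u$. There, by \eqref{foll2},
\[
\cV\ge C_u+(\max_i\mu_i)(b+1)\quad\Longrightarrow\quad\dot\cV\le-\gamma_0 .
\]
With \eqref{Ubound}, this shows that the followers remain bounded, and that after a finite time they stay in a ball that depends only on $\rho$ and $\gamma_0$. The bound and the time are uniform in $\gamma\ge\gamma_0$ and over bounded sets of states at $t_0$. We apply this first from $t_0=0$, with the transient bound on the roots. We apply it again from the time after which the roots stay in their ultimate ball. This proves (B).

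For the remaining claims we use a standard consensus estimate, {\it cf.} \cite{Mor}. Write $\osc v:=\max_iv_i-\min_iv_i$.

\begin{fact}\label{f:cons}
Let $G$ contain a spanning tree and let $\chi\ge1$. There are $C,c>0$ with the following property. If $L(t)$ is a Laplacian with continuous weights in $[a_{ij},\chi a_{ij}]$ and $\dot v=-\gamma L(t)v+b(t)$, then
\[
\osc v(t)\le Ce^{-c\gamma(t-t_0)}\osc v(t_0)+\frac C\gamma\sup_{[t_0,t]}\osc b .
\]
\end{fact}

Indeed, the transition matrices are stochastic. Over an interval of length $1/\gamma$ they dominate, entry by entry, the matrix $e^{-\chi d}\exp([a_{ij}])$, where $d:=\max_iL_{ii}$. The column of this matrix that corresponds to a root is positive. So $\osc$ is contracted by a fixed factor over each such interval, and the variation of constants formula gives the estimate.

Take $\gamma\ge\gamma_0$. Once $|x|\le R$, each component of the outputs satisfies the hypothesis of Fact \ref{f:cons}, with $\chi=\max_{[-R,R]}\phi'$ and with $b$ formed by the corresponding components of the $f_i(x_i)$. This proves \eqref{prac}.

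Finally, let the systems be identical. Let $E_y$ and $E_z$ be the upper limits of $\max_{i,j}|y_i-y_j|$ and $\max_{i,j}|z_i-z_j|$. The maps $f$ and $q$ are Lipschitz on the ball. Hence Fact \ref{f:cons} gives $E_y\le C(E_y+E_z)/\gamma$, and (A2) gives $E_z\le CE_y$, with $C$ independent of $\gamma$ and of the solution. For large $\gamma$ it follows that $E_y=E_z=0$.
\end{proof}

\begin{proof}[ of Theorem \ref{thm:neg}]
By \eqref{foll}, the roots can supply the followers with a power of order $\gamma$, and they lose nothing by doing so. Convergent zero dynamics cannot retain this energy while the outputs stay moderate. Our system stores the energy and periodically releases it in a short, tall pulse of one output. The pulse recharges an internal variable, which allows the next cycle of storage. The pulse mechanism is borrowed from the passive $Q$-switching of lasers \cite{Sie}.

We keep the notation $\cR,\cF,M,\mu_i,\cV,Y$. If $G$ is acyclic, it has one root, and some follower receives information from the root only. In that case we discard all the other nodes. They do not act on these two, and their solutions exist for all time by Remark \ref{rem:bdd}. After rescaling $\gamma$, we may assume that $\max_iM_{ii}=1$. Let
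\[
h:=M^{-1}\one,\qquad \bar h:=\max_ih_i .
\]
Then $1\le h_i\le\bar h$. The system below depends on $G$ only through $\bar h$, and $\bar h=1$ in the acyclic case.

\smallskip\noindent\underline{\it The system.}
Let $\nu:=2\vartheta$ and $k:=1/\nu$, and write $\lceil s\rfloor^\nu:=\operatorname{sgn}(s)|s|^\nu$. Let $\eps>0$ be small and set $\eta:=\eps^2/\bar h$. The variables are $w\in\R^2$, $s\in\R$, $\xi=(\alpha,\beta)\in\R^2$ and $\zeta\in\R$. Define
\begin{gather*}
Q:=\begin{bmatrix}2&1\\1&1\end{bmatrix},\qquad E:=1+\tfrac12\xi^\top Q\xi+\tfrac12\zeta^2,\qquad \Gamma:=E^{k-1},\\
F(w):=(1-|w|^2)w+\eps\begin{bmatrix}0&1\\-1&0\end{bmatrix}w .
\end{gather*}
The system is
\begin{equation}\label{ex}
\begin{aligned}
\dot w&=F(w)-\eta\,\Gamma\zeta\,Q\xi+u^w,\\
\dot s&=\eps^2-s+\Gamma\big[\beta(\alpha-\beta)-\zeta\lceil s\rfloor^\nu\big]s+u^s,\\
\dot\xi&=-(1+|w|^2)\xi-s^2(0,\beta)+\zeta w,\\
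\dot\zeta&=-\eps^2\zeta+s^2\lceil s\rfloor^\nu .
\end{aligned}
\end{equation}
It has the form \eqref{sys}, with $y=(w/\sqrt\eta,s)$, $u=(u^w/\sqrt\eta,u^s)$ and $z=(\xi,\zeta)$. The coupling \eqref{lin} keeps its form in the variables $w$ and $s$. The vector field is $C^1$. For $\vartheta=1/2$ we have $\Gamma=1$ and $\lceil s\rfloor^\nu=s$, so it is a cubic polynomial.

Take $W:=E^k/k$, so that $\dot W=\Gamma\dot E$. A direct computation gives $\dot V=y^\top u-H$, with
\[
H=\eta^{-1}|w|^2(|w|^2-1)+s^2-\eps^2s+\Gamma\big[(1+|w|^2)\xi^\top Q\xi+2s^2\beta^2+\eps^2\zeta^2\big].
\]
The last term is at least $2\eps^2E^{k-1}(E-1)$, so (A1) and \eqref{expo} hold. With $P:=\operatorname{diag}(1,1,\eps^{-2})$ and any $\tilde z=(\tilde\xi,\tilde\zeta)$,
\[
\tilde z^\top P\,\partial_zq\,\tilde z\le-(1+|w|^2)|\tilde\xi|^2+\tilde\zeta\,w^\top\tilde\xi-\tilde\zeta^2\le-|\tilde\xi|^2-\tfrac34\tilde\zeta^2 ,
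\]
so (A2) holds. Also, $|q(y,0)|=|s|^{2+2\vartheta}$ and $W^\vartheta=k^{-\vartheta}E^{1/2}$, as required.

In the rest of this proof and in that of Lemma \ref{lem:turn}, the constants in $O(\cdot)$ depend \emph{only on $\vartheta$}. Constants $C$ may depend also on $\eps$ and $G$, but not on $\gamma$ or on time. We first fix $\eps$, small in terms of $\vartheta$, and then take $\gamma$ large. We put
\[
\Lambda:=\gamma/\eps .
\]

\smallskip\noindent\underline{\it The initial conditions.}
At every node we require
\begin{equation}\label{cone}
s_j>0,\qquad|\xi_j|<\zeta_j .
\end{equation}
With a small $\delta\in(0,\eps^2)$ chosen below, we also require
\[
\begin{array}{llll}
|w_j-(0,-1)|<\delta,& s_j<2\eps^2,&\zeta_j<4\eps^2&\text{for }j\in\cR,\\[2pt]
|w_j|<2,& s_j<1,&\Lambda^\vartheta<\zeta_j<2\Lambda^\vartheta\quad&\text{for }j\in\cF .
\end{array}
\]
These conditions define a nonempty open set.

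The inequalities \eqref{cone} persist for all $t\ge0$. Indeed, at a first zero of some $s_j$ we would have $\dot s_j\ge\eps^2$. Consequently,
\begin{equation}\label{mono}
t\mapsto e^{\eps^2t}\zeta_j(t)\ \text{ is nondecreasing.}
\end{equation}
Moreover, where $|\xi_j|=\zeta_j>0$, the derivative of $|\xi_j|-\zeta_j$ is at most $(-1-|w_j|^2+|w_j|+\eps^2)\zeta_j<0$.

\smallskip\noindent\underline{\it The roots.}
The bounds $s_j\le2\eps^2$, $\zeta_j\le4\eps^2$ and $|w_j|\le2$ persist for $j\in\cR$. Indeed, when one of them is first attained, the coupling does not push outwards, and we have, respectively,
\[
\dot s_j\le-\eps^2+O(\eps^6),\qquad \dot\zeta_j\le-4\eps^4\big(1-(2\eps^2)^\nu\big),\qquad \tfrac d{dt}|w_j|\le-6+O(\eps^4).
\]
Let $\bar w:=\sum_{j\in\cR}\mu_jw_j$. By Fact \ref{f:cons} on the subgraph of the roots, if $\delta$ is small and $\gamma$ is large, then
\[
|w_j-\bar w|\le\eps^2\qquad\text{for all }j\in\cR,\ t\ge0 .
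\]
The coupling cancels in the equation for $\bar w$, so $\dot{\bar w}=F(\bar w)+O(\eps^2)$. In polar coordinates this gives, for all $t\ge0$,
\[
\bar w=(1+O(\eps^2))(\sin\varphi,\cos\varphi),\qquad\dot\varphi=\eps+O(\eps^2),
\]
with $\varphi(0)=-\pi+O(\eps^2)$. Set $t_0:=0$, and for $n\ge1$ define $t_n$ by $\varphi(t_n)=(2n-1)\pi$. Then $t_n\to\infty$ and $t_{n+1}-t_n\le7/\eps$.

\smallskip\noindent\underline{\it The followers.}
We have $\cV(0)\le C\gamma$. By \eqref{foll} and \eqref{expo}, $\cV\le C\gamma$ for all time. Integrating \eqref{foll} over unit intervals, we obtain, for all $j\in\cF$ and $t\ge0$,
\begin{equation}\label{apriori}
|w_j(t)|+s_j(t)\le C\sqrt\gamma,\qquad\int_t^{t+1}s_j^2\le C .
\end{equation}
Let $Z:=\max_{j\in\cF}\zeta_j$. The main step is the following statement, proved below.

\begin{lemma}\label{lem:turn}
If $\eps$ is small enough in terms of $\vartheta$, and $\gamma$ is large enough, then $Z(t_n)\ge\Lambda^\vartheta$ implies $Z(t_{n+1})\ge\Lambda^\vartheta$, for every $n\ge0$.
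\end{lemma}

By induction and \eqref{mono}, $Z(t)\ge\frac12\Lambda^\vartheta$ for all $t\ge0$. Since $\zeta_j\le4\eps^2$ at the roots, the first inequality in \eqref{fail} follows.

Let $S:=\limsup_{t\to\infty}\max_{j\in\cF}s_j(t)$. The equation for $\zeta_j$ and the integral bound in \eqref{apriori} give $\limsup Z\le CS^\nu$. Hence $S\ge\sqrt\gamma/C$. Since $s_j\le2\eps^2$ at the roots, the second inequality in \eqref{fail} follows.
\end{proof}

\begin{proof}[ of Lemma \ref{lem:turn}]
Suppose that $Z(t_n)\ge\Lambda^\vartheta>Z(t_{n+1})$, and choose $i\in\cF$ with $\zeta_i(t_n)\ge\Lambda^\vartheta$. We work on $[t_n,t_{n+1}]$. We subtract $2n\pi$ from $\varphi$ and use its value to label the times in this interval. By \eqref{mono}, throughout the interval,
\begin{equation}\label{window}
\zeta_j\le2\Lambda^\vartheta\ \text{ for all }j\in\cF,\qquad\zeta_i\ge\tfrac12\Lambda^\vartheta .
\end{equation}
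Since $\zeta_i(t_{n+1})<\zeta_i(t_n)$, integration of the equation for $\zeta_i$ gives
\begin{equation}\label{nopulse}
\int_{t_n}^{t_{n+1}}s_i^{2+\nu}\le\eps^2\int_{t_n}^{t_{n+1}}\zeta_i\le14\,\eps\,\Lambda^\vartheta .
\end{equation}
We shall show that node $i$ emits a pulse that contradicts \eqref{nopulse}. We use the following comparison estimate, in which $v^+:=\max\{v,0\}$.

\begin{fact}\label{f:comp}
Let $b\ge0$, and let $v_j$, $j\in\cF$, be Lipschitz functions on $[t',t'']$. Suppose that $v_j(t')\le C\sqrt\gamma$ and, almost everywhere,
\[
\dot v_j\le Cv_j^+-\gamma(Mv)_j+\gamma b .
\]
If $\gamma$ is large enough, then $v_j\le2\bar hb+\eps^2$ on $[t'+1,t'']$.
\end{fact}

Indeed, the right-hand side defines a cooperative system. Since $Mh=\one$, the function
\[
h\,\big(2b+C\sqrt\gamma\,e^{-\gamma(t-t')/(2\bar h)}\big)
\]
is a supersolution as soon as $\gamma\ge2\bar hC$, and it dominates $v$ at $t'$.

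\smallskip\noindent\underline{\it Step 1: the outputs $w_j$ follow the roots.}
Let $v_j:=|w_j-\bar w|-\eps^2$, which is nonpositive at the roots. The map $w\mapsto|w|^2w$ is monotone, so
\[
(w-\bar w)^\top\big(F(w)-F(\bar w)\big)\le|w-\bar w|^2 .
\]
By \eqref{cone} and \eqref{window}, $\eta\Gamma_j\zeta_j|Q\xi_j|=O(\eta\Lambda)=O(\eps)\gamma/\bar h$. So Fact \ref{f:comp} applies with $b=O(\eps)/\bar h$, the initial bound being provided by \eqref{apriori}. We obtain
\[
w_j=(\sin\varphi,\cos\varphi)+O(\eps)\qquad\text{for }\varphi\ge-2,\ j\in\cF .
\]
Introduce
\[
\hat\alpha_j:=2\alpha_j/\zeta_j,\qquad\hat\beta_j:=2\beta_j/\zeta_j,\qquad\kappa_j:=s_j^{2+\nu}/\zeta_j\ge0 .
\]
By \eqref{cone}, $\hat\alpha_j$ and $\hat\beta_j$ lie in $[-2,2]$. For $\varphi\ge-2$, the equations \eqref{ex} give
\begin{equation}\label{hat}
\begin{aligned}
\dot{\hat\alpha}_j&=2(\sin\varphi-\hat\alpha_j)-\kappa_j\hat\alpha_j+O(\eps),\\
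\dot{\hat\beta}_j&=2(\cos\varphi-\hat\beta_j)-(\kappa_j+s_j^2)\hat\beta_j+O(\eps).
\end{aligned}
\end{equation}

\smallskip\noindent\underline{\it Step 2: all pulses die out.}
The amplification rate in the equation for $s_j$ is
\[
K_j:=\Gamma_j\beta_j(\alpha_j-\beta_j)=\tfrac14\Gamma_j\zeta_j^2\,\hat\beta_j(\hat\alpha_j-\hat\beta_j).
\]
The functions $v_j:=s_j-2\eps^2$ are nonpositive at the roots. Applied to them with $b=O(1/\gamma)$, Fact \ref{f:comp} shows that
\begin{equation}\label{quiet}
\max_{j\in\cF}K_j\le O(1)\ \text{ on }[t',t'']\quad\Longrightarrow\quad\max_{j\in\cF}s_j\le3\eps^2\ \text{ on }[t'+1,t''] .
\end{equation}
For $\varphi\in[-1,-0.5]$ we have $\sin\varphi<-0.4$ and $\cos\varphi>0.4$. On this range, whatever the values of $s_j$, \eqref{hat} gives $\dot{\hat\alpha}_j\le-1/2$ when $\hat\alpha_j\ge0$, and $\dot{\hat\beta}_j\ge1/2$ when $\hat\beta_j\le0$. So $\hat\alpha_j\le0\le\hat\beta_j$ after four units of time, and this lasts until $\varphi=-0.5$.

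Since $\dot\varphi=O(\eps)$, all the $K_j$ are nonpositive for $\varphi\in[-0.9,-0.5]$. By \eqref{quiet}, all the $s_j$ are at most $3\eps^2$ for $\varphi\in[-0.8,-0.5]$.

\smallskip\noindent\underline{\it Step 3: no new pulse occurs before $\varphi=\pi/6$.}
Let $\varphi_*\in(-0.5,\pi/6]$ be the largest value such that $\max_{j\in\cF}s_j\le\eps$ for $\varphi\in[-0.8,\varphi_*]$. Fix $j\in\cF$.

If $\zeta_j<1$ at $\varphi=-0.8$, then $\zeta_j\le2$ up to $\varphi_*$, because $\dot\zeta_j\le\eps^2$. In this case $K_j=O(1)$ on $[-0.8,\varphi_*]$.

Otherwise $\zeta_j\ge1/2$ by \eqref{mono}, so $\kappa_j+s_j^2=O(\eps^2)$ on $[-0.8,\varphi_*]$. Then \eqref{hat} and $\dot\varphi=O(\eps)$ give
\begin{equation}\label{track}
(\hat\alpha_j,\hat\beta_j)=(\sin\varphi,\cos\varphi)+O(\eps)\qquad\text{for }\varphi\in[-0.5,\varphi_*] .
\end{equation}
On this range $\cos\varphi>0.8$ and $\cos\varphi-\sin\varphi>0.3$, so $K_j\le0$.

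Thus \eqref{quiet} applies on $[-0.9,\varphi_*]$, and it gives $\max_js_j\le3\eps^2<\eps$ at $\varphi_*$. By maximality, $\varphi_*=\pi/6$. In particular, \eqref{track} holds for node $i$ at $\varphi=\pi/6$.

\smallskip\noindent\underline{\it Step 4: node $i$ crosses a region of large amplification.}
By \eqref{window} and \eqref{nopulse}, $\int\kappa_i=O(\eps)$. So \eqref{hat} gives
\[
\hat\alpha_i=\sin\varphi+O(\eps)\ge0.45\qquad\text{for }\varphi\in[\pi/6,2].
\]
It also gives $\hat\beta_i\le\cos\varphi+O(\eps)$ from $\varphi=\pi/6$ on, for as long as $\hat\beta_i$ stays positive. Since $\hat\beta_i>0.8$ at $\varphi=\pi/6$, there is a time $t'$ with $\varphi(t')\in(\pi/6,\pi/2)$ and $\hat\beta_i(t')=1/4$.

Define the interval $I=[t',t'']$ by
\[
\int_I(1+s_i^2)=\frac1{100}.
\]
On $I$ we have $\varphi\le2$ and $|\dot{\hat\beta}_i|\le7+2s_i^2+2\kappa_i$. Hence $\hat\beta_i\in[1/8,3/8]$ on $I$. By \eqref{cone} and \eqref{window}, the ratio $\Gamma_i\zeta_i^2/\Lambda$ lies between two positive constants that depend only on $\vartheta$. Therefore, for some $c_0=c_0(\vartheta)>0$,
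\[
K_i\ge3c_0\Lambda,\qquad\Gamma_i\zeta_is_i^\nu=O(\Lambda)\,\big(s_i/\sqrt\Lambda\big)^\nu\qquad\text{on }I .
\]

\smallskip\noindent\underline{\it Step 5: the pulse.}
All the $s_j$ are positive and $M_{ii}\le1$, so $u_i^s\ge-\gamma s_i=-\eps\Lambda s_i$. Hence there is $\sigma=\sigma(\vartheta)>0$, with $\sigma^2\le c_0/200$, such that for small $\eps$ and large $\gamma$,
\[
\dot s_i\ge\eps^2+c_0\Lambda s_i\qquad\text{whenever }t\in I\text{ and }s_i\le\sigma\sqrt\Lambda .
\]
It follows that $I_0:=\{t\in I: s_i<\sigma\sqrt\Lambda\}$ is an initial subinterval of $I$, possibly empty. For large $\gamma$,
\[
|I_0|\le\frac{\log(1+c_0\sigma\Lambda^{3/2}\eps^{-2})}{c_0\Lambda}\le\frac1{400},\qquad
\int_{I_0}s_i^2\le\frac1{c_0\Lambda}\int_{I_0}s_i\dot s_i\le\frac{\sigma^2}{2c_0}\le\frac1{400}.
\]
So the integral of $1+s_i^2$ over $I\setminus I_0$ is at least $1/200$. On that set $s_i\ge\sigma\sqrt\Lambda\ge1$, and therefore
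\[
\int_Is_i^{2+\nu}\ge(\sigma\sqrt\Lambda)^\nu\int_{I\setminus I_0}s_i^2\ge\frac{\sigma^\nu}{400}\,\Lambda^\vartheta .
\]
Since $\sigma$ depends only on $\vartheta$, this contradicts \eqref{nopulse} when $\eps$ is small.
\end{proof}

\begin{proof}[ of Theorem \ref{thm:weights}]
The ratios of the weights $\mu_i$ are not bounded over all graphs, so we work with maxima over the nodes instead of weighted sums. We need one estimate on the linear consensus dynamics, which is proved below. We make no attempt to optimize its constant.

\begin{lemma}\label{lem:peak}
For every Laplacian $L\in\R^{N\times N}$ with nonnegative weights, and every $i$,
\[
\sum_j\int_0^\infty\big|[Le^{-Lt}]_{ij}\big|\,dt\le10N^3 .
\]
\end{lemma}

Absorb $\gamma$ into $L$. Decrease $\lambda$, if necessary, so that $H_i\ge2\lambda V_i-c_2$ for all $i$. Let $V,W,U,g$ denote the vectors with entries $V_i,W_i,U_i,\frac12|y_i|^2$, and let a bar denote the largest entry of a vector. By \eqref{basic}, entry by entry,
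\begin{equation}\label{vec}
\dot V\le-\lambda V-Lg-\lambda g+c_2\one .
\end{equation}
Put
\[
D(t):=e^{-\lambda t}\bar V(0)+c_2/\lambda,\qquad X(t):=\int_0^te^{-\lambda(t-\tau)}g(\tau)\,d\tau .
\]
Integrating \eqref{vec}, we get $0\le V(t)\le D(t)\one-LX(t)-\lambda X(t)$. At an index $i$ where $X_i(t)$ is maximal, $(LX(t))_i\ge0$. Hence
\begin{equation}\label{w1}
\bar X(t)\le D(t)/\lambda .
\end{equation}
Next, $g=V-W$, so \eqref{vec} implies $\dot V\le-LV-\lambda V+LW+c_2\one$. The matrices $e^{-Lt}$ are stochastic. By the variation of constants formula and Lemma \ref{lem:peak},
\begin{equation}\label{w2}
\bar V(t)\le D(t)+10N^3\sup_{0\le\tau\le t}e^{-\lambda(t-\tau)}\bar W(\tau).
\end{equation}
Lastly, \eqref{U} holds at every node and gives
\begin{equation}\label{w3}
U_i(t)\le e^{-\lambda t}U_i(0)+C\int_0^te^{-\lambda(t-\tau)}(1+g_i(\tau))(1+\bar V(\tau))^\vartheta\,d\tau .
\end{equation}

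By \eqref{growth}, for every $\delta>0$ there is $C_\delta$ such that $\bar W^\vartheta\le\delta\bar U+C_\delta$. Take suprema in \eqref{w1}--\eqref{w3} over an interval $[0,T]$ on which the solution exists. This gives
\[
\sup\bar U\le C'(1+\sup\bar W^\vartheta),
\]
where $C'$ depends on the initial state but not on $T$. Choosing $\delta=1/(2C')$ bounds $\bar U$, and then \eqref{w2} bounds $\bar V$. So the solution is complete and bounded.

We may now take upper limits as $t\to\infty$. Let $U_\infty,V_\infty,W_\infty$ be those of $\bar U,\bar V,\bar W$. Then
\[
U_\infty\le C(1+V_\infty)^\vartheta,\qquad V_\infty\le c_2/\lambda+10N^3W_\infty,\qquad W_\infty^\vartheta\le\delta U_\infty+C_\delta .
\]
These constants depend neither on $L$ nor on the solution. A small $\delta$ yields a bound on $U_\infty$, hence on $W_\infty$ and $V_\infty$. If $W_i\le CU_i^r$, the first two inequalities give
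\[
1+V_\infty\le CN^3(1+V_\infty)^{r\vartheta},
\]
which proves the last assertion.
\end{proof}

\begin{proof}[ of Lemma \ref{lem:peak}]
We may assume $N\ge2$. We first bound the resolvent of $L$ on the imaginary axis, by adapting the polygon argument that Dmitriev and Dynkin \cite{DD} used for eigenvalues. Let $\omega>0$, and let $v,b\in\mathbb C^N$ satisfy
\[
\mathrm i\omega v+Lv=\mathrm i\omega b,\qquad|b|_\infty\le1 .
\]
Let $p(\theta):=\max_j\operatorname{Re}(e^{-\mathrm i\theta}v_j)$ be the support function of the convex hull of the points $v_j$.

If $j$ attains the maximum at $\theta$, then $\operatorname{Re}(e^{-\mathrm i\theta}(Lv)_j)\ge0$. Since $(Lv)_j=\mathrm i\omega(b_j-v_j)$, this implies
\[
p'(\theta)=\operatorname{Re}(-\mathrm ie^{-\mathrm i\theta}v_j)\ge-1\qquad\text{almost everywhere.}
\]
By periodicity, $\int_0^{2\pi}|p'|\le4\pi$. As $\max p=|v|_\infty$, it follows that $p\ge\varrho:=|v|_\infty-2\pi$.

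Suppose that $\varrho>0$. The circle splits into at most $N$ arcs, one for each vertex of the hull, and $p''=-p\le-\varrho$ inside each arc. An arc of length $\ell$ therefore contributes at least $\varrho\ell^2/4$ to $\int|p'|$. The lengths sum to $2\pi$, so the Cauchy--Schwarz inequality gives $\varrho\pi^2/N\le4\pi$. In all cases,
\[
|v|_\infty\le2\pi+4N/\pi .
\]

The nonzero eigenvalues of $L$ have positive real parts. The zero eigenvalue is semisimple, because $e^{-Lt}$ is bounded. So each entry of $Le^{-Lt}$ is the impulse response of a stable, strictly proper transfer function of degree at most $N-1$. Its value at $\mathrm i\omega$ is the corresponding entry of
\[
I_N-\mathrm i\omega(\mathrm i\omega I_N+L)^{-1},
\]
so its $H_\infty$ norm is at most $1+2\pi+4N/\pi$.

The $L^1$ norm of the impulse response of a stable, strictly proper rational transfer function is at most twice the sum of its Hankel singular values, and each of these is at most the $H_\infty$ norm \cite{ZDG}. The sum in the lemma is therefore at most
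\[
2N(N-1)(1+2\pi+4N/\pi)\le10N^3 .
\]
\end{proof}

\end{document}
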